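# Debiased Moments with Non-Nested Conditioning Variables: A Sharp Threshold for Orthogonal Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased inference with Conditional Moment Restrictions (CMRs) is usually based on residuals multiplied by orthogonal instruments. Argañaraz and Escanciano (2024) state that in regular models every debiased moment has this form, however the conditioning variables are related. We show that their dependence matters, and we find the threshold. The characterization holds for any number of overlapping conditioning sets when the density ratios measuring their dependence are uniformly square integrable. The exponent two is sharp. We exhibit a regular model with two bounded residuals, and a density ratio integrable to every smaller power, that has no orthogonal instrument although the parameter of interest is the mean of an observed variable. For outcomes with unrestricted range, we characterize all debiased moments without regularity or any condition on dependence. In both settings we give necessary and sufficient conditions for existence and relevance.

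**Keywords:** Debiased Inference; Conditional Moment Restrictions; Tangent Spaces.

***JEL classification:*** C14; C31; C36.

## 1. Introduction

Many economic models consist of several CMRs, each with its own conditioning variables. When their unknown functions are estimated by machine learning, inference is based on Locally Robust (LR) moments, whose means do not respond to first order to errors in those functions. The standard construction multiplies the residuals by Orthogonal Instrumental Variables (OR-IVs), introduced by Chernozhukov et al. (2016).

Theorem 1 of Argañaraz and Escanciano (2024) (AE) states that this construction is exhaustive under the regularity conditions of Chen and Santos (2018). Every LR moment should come from a square-integrable OR-IV, and none should exist when the nuisance derivative has dense range. The automatic method of Argañaraz (2025) builds on this result.

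The argument has two steps. An LR moment is orthogonal to the scores of paths in the model that hold the target fixed. The orthocomplement of these scores is then computed from the linearized restrictions. The second step is justified if solutions of the linearized restrictions are scores of laws that satisfy the restrictions exactly. We call this property *attainability*. One can avoid it by admitting paths that satisfy the restrictions only to first order, which is how we understand Chen and Santos (2018) to treat non-nested conditioning. Nothing below contradicts their formula on that reading. However, a moment that is valid in the model need not be orthogonal to paths that leave it.

This paper makes three contributions. First, we prove attainability in regular models with arbitrarily overlapping conditioning sets, under square integrability of certain density ratios and two mild conditions on the residuals. Second, we show that no smaller exponent suffices. Below the threshold the conclusions of AE's theorem can fail, and no formula based on derivatives at the true parameter can replace them. Third, for outcomes with unrestricted range, we remove regularity altogether.

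Our results build on earlier tangent space calculations. Chamberlain (1992) and Ai and Chen (2012) treat nested conditioning sets. The closest work is Hristache and Patilea (2011), who treat non-nested sets with a finite-dimensional parameter. They observe that no general result makes bounded scores dense among the solutions of several linearized restrictions. Their solution uses bounded functions that are correlated with one residual and, given all conditioning variables, uncorrelated with the others. Such functions do not exist when the residuals are nonvanishing functions of the conditioning variables, as in regressions of two variables on each other. We cover that case and allow unknown functions.

Our findings also complement recent work on orthogonality. Argañaraz and Escanciano (2026) characterize existence and relevance in general models, assuming a generating class of paths with dominated likelihood ratios. We construct paths of that kind for CMRs. Bonhomme et al. (2026) and Escanciano and Terschuur (2026) study orthogonality of higher order, which is a different question.

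Section 2 describes the setting and Section 3 gives the characterization. Section 4 applies it to a partially linear model. Section 5 proves sharpness, and Section 6 concludes. Proofs are in the Appendix.

**Notation:** Expectations $\mathbb E$ and norms $\|\cdot\|_p$ refer to the true law $\mathbb P_0$, and $L^2_0$ is the mean-zero subspace of $L^2$. An instrument is a vector $\kappa=(\kappa_1(W_1),\dots,\kappa_J(W_J))$. We put $\|\kappa\|_2^2=\sum_j\mathbb E\kappa_j^2$ and $\|\kappa\|_\infty=\max_j\|\kappa_j\|_\infty$, with corresponding spaces $L^2(W)$ and $L^\infty(W)$. Limits in $\tau$ are taken as $\tau\downarrow0$.

## 2. General Setting

The data $Z$ take values in a Borel subset $\mathcal Z$ of a Euclidean space. The distinct conditioning variables form a subvector $W=(U_1,\dots,U_d)$. Restriction $j$ conditions on $W_j=U_{A_j}=(U_i)_{i\in A_j}$, where the sets $A_j$ are arbitrary. The parameter $\lambda=(\theta,\eta)$ belongs to a Hilbert space $\mathbf H$. Let $\mathcal P(\lambda)$ consist of the laws $P$ on $\mathcal Z$ under which the residuals are square integrable and

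$$\mathbb E_P[\rho_j(Z,\lambda)\mid W_j]=0,\qquad j=1,\dots,J.\tag{2.1}$$

We have $\mathbb P_0\in\mathcal P(\lambda_0)$, and the target is $\psi(\lambda_0)\in\mathbb R^{d_\psi}$. Write $\rho_j=\rho_j(Z,\lambda_0)$ and $m_j(\lambda)=\mathbb E[\rho_j(Z,\lambda)\mid W_j]$.

**Assumption 1.** There are a bounded linear map $\nabla m:\mathbf H\to L^2(W)$ and $r_\psi\in\mathbf H^{d_\psi}$ such that, whenever $(\lambda_\tau-\lambda_0)/\tau\to h$,

$$\rho_j(Z,\lambda_\tau)\to\rho_j\ \text{ and }\ \frac{m_j(\lambda_\tau)}{\tau}\to\nabla m_j[h]\ \text{ in }L^2,\qquad \frac{\psi(\lambda_\tau)-\psi(\lambda_0)}{\tau}\to\langle h,r_\psi\rangle .$$

A *path* with score $s\in L^2_0$ and direction $h$ is a family $P_\tau\in\mathcal P(\lambda_\tau)$ such that $(\lambda_\tau-\lambda_0)/\tau\to h$, $\mathbb E_{P_\tau}\rho_j(Z,\lambda_\tau)^2=O(1)$ for all $j$, and

$$\int\Big[\tau^{-1}\big(dP_\tau^{1/2}-d\mathbb P_0^{1/2}\big)-\tfrac12 s\,d\mathbb P_0^{1/2}\Big]^2\to0.\tag{2.2}$$

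Let $\mathcal T$ collect the pairs $(s,h)$ generated by paths. The linearized restrictions define

$$\mathcal T_{\rm lin}=\{(s,h)\in L^2_0\times\mathbf H:\ \mathbb E[s\rho_j\mid W_j]+\nabla m_j[h]=0\ \text{ for all }j\}.$$

Attainability means $\mathcal T=\mathcal T_{\rm lin}$.

Suppose a moment function $g(Z,\lambda)$ has mean zero and bounded second moment along a path, and is $L^2$-continuous at $\lambda_0$. Lemma 6 gives the familiar identity

$$\frac{d}{d\tau}\mathbb E[g(Z,\lambda_\tau)]\Big|_{\tau=0}=-\mathbb E[g(Z,\lambda_0)s].$$

As in the proof of AE's theorem, we therefore call $g\in L^2_0$ an *LR moment* if $\mathbb E[gs]=0$ for all $(s,h)\in\mathcal T$ with $\langle h,r_\psi\rangle=0$. It is *relevant* if $\mathbb E[gs]\ne0$ for some $(s,h)\in\mathcal T$.

## 3. Characterization, Existence, and Relevance of LR Moments

Define

$$S\kappa=\sum_{j=1}^J\rho_j\kappa_j(W_j),\qquad \mathcal V=\{\nabla m[h]:\langle h,r_\psi\rangle=0\}.$$

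An OR-IV is a $\kappa\in L^2(W)$ orthogonal to $\mathcal V$. Equivalently, $(\nabla m)^*\kappa=C'r_\psi$ for some $C\in\mathbb R^{d_\psi}$.

We call the model *regular* if $S:L^2(W)\to L^2$ is bounded and bounded below. This makes the class of moments $S\kappa$ closed, and we take it to be the substance of the conditions that AE import. Our results use only the assumptions stated here.

**Assumption 2.** For each $j$:

(i) $\big\|\mathbb E[\rho_j^2 1\{|\rho_j|>L\}\mid W_j]\big\|_\infty\to0$ as $L\to\infty$;

(ii) $\|S\kappa\|_2\ge c\|\kappa\|_2$ for some $c>0$ and all $\kappa\in L^2(W)$;

(iii) for all $h$ in a dense subset of $\mathbf H$ and all $\delta>0$,

$$\mathbb P_0\big(\mathbb E[\{\rho_j(Z,\lambda_0+\tau h)-\rho_j\}^2\mid W_j]>\delta\big)=o(\tau^2).$$

Parts (i) and (ii) imply regularity. Part (iii) holds whenever $\rho_j(Z,\lambda_0+\tau h)$ is $L^2$-differentiable at $\tau=0$, by Markov's inequality and uniform integrability. It also holds for quantile residuals with bounded conditional densities and bounded directions.

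Let $\mathcal I$ consist of $A_1,\dots,A_J$ and all their intersections.

**Assumption 3.** For $A,B\in\mathcal I$, the conditional law of $(U_{A\setminus B},U_{B\setminus A})$ given $U_{A\cap B}$ has a density $R_{AB}$ with respect to the product of its two conditional marginals, and

$$\big\|\mathbb E[R_{AB}1\{R_{AB}>M\}\mid U_{A\cap B}]\big\|_\infty\to0\quad\text{as }M\to\infty.$$

For disjoint sets, this says that $R_{AB}$ is square integrable under the product of the marginals. That is the Hilbert–Schmidt condition of Breiman and Friedman (1985). Assumption 3 holds for nested sets with any law, since then $R_{AB}=1$. It holds if $W$ has a density bounded above and away from zero with respect to a product probability measure. It also holds for every nonsingular Gaussian copula.

The next condition is an alternative to Assumptions 2 and 3.

**Assumption 4.** Each residual function is one of $\varepsilon_1,\dots,\varepsilon_p$, with repetitions allowed, and $W$ ranges over a product set $\mathcal U=\prod_i\mathcal U_i$. For each $\lambda$ in a dense subset of $\mathbf H$, there is a measurable $T_\lambda:\mathcal U\times\mathbb R^p\to\mathcal Z$ such that $z=T_\lambda(u,v)$ has $W=u$ and $\varepsilon(z,\lambda)=v$.

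This is a condition on the sample space. It holds for residuals $Y_l-\mu_l(X,\lambda)$ when the model lets $Y$ take any value in $\mathbb R^p$ at every value of the other variables.

**Theorem 1.** *Let Assumption 1 hold, together with either (a) Assumptions 2 and 3, or (b) Assumption 4. Then $\mathcal T=\mathcal T_{\rm lin}$. A function $g$ is an LR moment iff there are bounded instruments $\kappa^n$ and $C\in\mathbb R^{d_\psi}$ such that*

$$S\kappa^n\to g\ \text{ in }L^2,\qquad(\nabla m)^*\kappa^n\to C'r_\psi\ \text{ in }\mathbf H.\tag{3.1}$$

*In case (a), the LR moments are exactly the functions $S\kappa$ with $\kappa$ an OR-IV, and a nonzero one exists iff $\mathcal V$ is not dense in $L^2(W)$. In that case each path can be chosen with uniformly bounded likelihood ratios.*

To study relevance, let

$$V(C)=\lim_{\epsilon\downarrow0}\ \inf\big\{\mathbb E(S\kappa)^2:\ \kappa\text{ bounded},\ \|(\nabla m)^*\kappa-C'r_\psi\|\le\epsilon\big\},$$

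with $\inf\emptyset=\infty$.

**Theorem 2.** *Under the conditions of Theorem 1, a relevant LR moment exists iff $0<V(C)<\infty$ for some $C$. Moreover, $V(C)$ is the efficiency bound for $C'\psi$: it is the smallest variance of a $g\in L^2_0$ satisfying $\mathbb E[gs]=C'\langle h,r_\psi\rangle$ on $\mathcal T$, and it is infinite if there is no such $g$.*

**Remark 1.** Suppose the $A_j$ are disjoint, Assumptions 2(i) and 3 hold, and each $\mathbb E[\rho_j^2\mid W_j]$ is bounded away from zero. Truncating the residuals shows that the off-diagonal blocks of $S^*S$ are norm limits of Hilbert–Schmidt operators. By the Fredholm alternative, Assumption 2(ii) reduces to injectivity of $S$.

As an example, consider

$$\mathbb E[Y_1-\theta_1Y_2\mid Y_2]=0,\qquad\mathbb E[Y_2-\theta_2Y_1\mid Y_1]=0$$

at a standard bivariate normal law with correlation $0<|\varrho|<1$. If $S\kappa=0$, then $\kappa_2(y_1)=-\kappa_1(y_2)(y_1-\varrho y_2)/(y_2-\varrho y_1)$ a.e. The pole in $y_1$ moves with $y_2$, which forces $\kappa=0$. So case (a) applies, although both residuals are functions of $W$.

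**Remark 2.** Assumption 2(i) cannot be weakened to bounded conditional variance. Let $W$ be uniform on $[-1,1]$, let $Y\in\{0,1\}$ have conditional mean $W^2/(1+W^2)$, and take $\rho(Z,\lambda)=Y/W-(1-Y)W-\lambda$ with $\lambda_0=0$. The conditional variance is one, so $(\rho,1)\in\mathcal T_{\rm lin}$. But laws in $\mathcal P(\lambda)$ give no mass to values of $W$ strictly between $0$ and $-\lambda$. Hence (2.2) forces $\lambda_\tau=O(\tau^2)$, and every path has $h=0$.

**Remark 3.** Suppose paths may violate (2.1) by $o(\tau)$ in $L^1(P_\tau)$. Then attainability holds under Assumption 1 alone, because the laws $q_\tau\mathbb P_0$ in the proof of Theorem 1 qualify. With that convention, (3.1) and Theorem 2 extend AE's results to all non-regular models. Section 5 shows that the convention can discard valid and informative moments.

## 4. Partially Linear Model with Separately Valid Instruments

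Consider

$$Y=\theta_0D+\eta_0(X)+\varepsilon,\qquad\mathbb E[\varepsilon\mid Z_j,X]=0,\quad j=1,\dots,J.\tag{4.1}$$

Each instrument is valid given the covariates, but joint validity is not imposed. AE study $J=1$. For $J\ge2$ the model is never regular, since $\kappa_1=-\kappa_2=b(X)$ gives $S\kappa=0$.

Take $\mathbf H=\mathbb R\times L^2(X)$, with a fixed version of each $\eta$, and $\psi=\theta$. Suppose that $Y,D\in L^2$, that the sample space is a product in which $Y$ ranges over $\mathbb R$, and that $\mathbb E[\varepsilon^2\mid Z_1,\dots,Z_J,X]$ is bounded above and away from zero. Let $\mathcal A$ be the closure of $L^2(Z_1,X)+\dots+L^2(Z_J,X)$.

**Proposition 3.** *The LR moments of (4.1) are exactly $\varepsilon\,(\xi-\mathbb E[\xi\mid X])$ with $\xi\in\mathcal A$. Such a moment is relevant iff $\mathbb E[(D-\mathbb E[D\mid X])\xi]\ne0$. A relevant one exists iff $\mathbb E[D\mid Z_j,X]\neq\mathbb E[D\mid X]$ for some $j$. In that case one may take for $\xi$ the projection of $D$ onto $\mathcal A$.*

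The joint law of the instruments is unrestricted. For $J=1$, the last choice gives the instrument of AE's Compliance Machine Learning estimator.

## 5. Can the Dependence Condition Be Weakened?

We now build a regular model in which OR-IVs miss all the information about the target.

Consider a wheel with ever longer spokes. Its vertices are a hub $o$ and the pairs $(k,i)$ with $1\le i\le k$. Their levels are $\ell(o)=0$ and $\ell(k,i)=i$. Spoke $k$ is the chain $o,(k,1),\dots,(k,k)$. Rim edge $k\ge1$ joins the tips $(k,k)$ and $(k+1,k+1)$. Odd spokes point away from the hub and even spokes point toward it. Each rim edge points from its odd tip to its even tip.

Put $a_0=0$ and $a_k=2^{-k}$ for $k\ge1$. Let the flow $\phi_0$ equal $a_k$ on rim edge $k$ and $a_{k-1}+a_k$ on every edge of spoke $k$. Inflow equals outflow at every vertex. At the hub both are one.

We observe $Y\in\{-1,1\}$ and $X=(W_1,W_2)$, where $W_1$ is a vertex of even level and $W_2$ one of odd level. Let $\ell(X)$ be the larger of the two levels. Set $\sigma(X)=1$ if an edge points from $W_2$ to $W_1$, $\sigma(X)=-1$ if an edge points from $W_1$ to $W_2$, and $\sigma(X)=0$ otherwise. The target is $\theta\in\mathbb R$, and $\eta$ is a square-summable function on the edges, extended by zero. The residuals are

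$$\begin{aligned}\rho_1(Z,\lambda)&=4^{-\ell(W_1)}\big\{Y-\theta+\sigma(X)4^{\ell(X)}e^{\eta(X)}\big\},\\ \rho_2(Z,\lambda)&=-4^{-\ell(W_2)}\sigma(X)4^{\ell(X)}e^{\eta(X)}.\end{aligned}\tag{5.1}$$

Under $\mathbb P_0$, edge $x$ has probability proportional to $4^{-\ell(x)}\phi_0(x)$, other pairs have probability zero, and $Y$ is an independent fair sign. Since $\phi_0$ is balanced, (2.1) holds at $\lambda_0=0$.

**Theorem 4.** *In model (5.1):*

*(i) The residuals are bounded in $Z$ and analytic in $\lambda$, and Assumptions 1 and 2 hold. The density $R$ of $(W_1,W_2)$ with respect to the product of its marginals is in $L^p$ of that product for every $p<2$.*

*(ii) $\mathcal V$ is dense in $L^2(W)$, so the only OR-IV is zero.*

*(iii) Every $P\in\mathcal P(\theta,\eta)$ satisfies $\mathbb E_PY=\theta$, and $Y-\theta$ is a relevant LR moment.*

Thus the exponent two in Assumption 3 cannot be lowered. The moment $Y-\theta$ is bounded, valid throughout the model, and free of $\eta$. It can be written as

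$$Y-\theta=4^{\ell(W_1)}\rho_1(Z,\lambda)+4^{\ell(W_2)}\rho_2(Z,\lambda),$$

but these instruments have infinite variance. The linearization misses the moment because a signed flow can escape to infinity along the rim. A nonnegative flow cannot, since the rim edges alternate in direction.

One might hope to restore the characterization by changing the formula. The next result rules this out for any formula based on the true law and derivatives at $\lambda_0$.

**Proposition 5.** *There are two regular models with the same sample space, true law and target, whose residuals agree at $\lambda_0$ together with their derivatives of every order. One has a relevant LR moment and the other has no nonzero LR moment.*

## 6. Final Remarks

OR-IVs exhaust the LR moments under Assumptions 1–3, and the integrability exponent in Assumption 3 is the best possible. With unrestricted outcomes, limits of asymptotically orthogonal instruments are exhaustive even without regularity. Sharpness refers to the exponent, and we do not claim that Assumption 3 is necessary in each individual model. Our results also concern population moments. Estimating the instruments requires first-step rates, which we have not studied.

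# Appendix

## A. Proofs of Main Results

**Proof of Theorem 1:** Along a path, apply Lemma 6 to $\rho_j(Z,\lambda_\tau)\kappa_j(W_j)$ with $\kappa_j$ bounded. This gives $\mathbb E[(s\rho_j+\nabla m_j[h])\kappa_j]=0$, so $\mathcal T\subseteq\mathcal T_{\rm lin}$.

Conversely, fix $(s,h)\in\mathcal T_{\rm lin}$. Let $s_\tau$ be $s1\{|s|\le\tau^{-1/2}\}$ minus its mean, and let $q_\tau=1+\tau s_\tau$. Then $s_\tau\to s$ in $L^2$ and $\|q_\tau-1\|_\infty\le2\sqrt\tau$.

If $f_\tau\ge0$ and $(f_\tau-1)/\tau\to s$ in $L^2$, then $f_\tau\mathbb P_0$ satisfies (2.2) after normalization. Indeed, $\mathbb Ef_\tau=1+o(\tau)$ and $\sqrt{f_\tau}-1=(f_\tau-1)/(\sqrt{f_\tau}+1)$. It remains to correct $q_\tau\mathbb P_0$ so that (2.1) holds exactly.

*Case (a).* Take $\delta_0$ and $K$ from Lemma 9, and put $\Gamma=1+\max_j\|\mathbb E[\rho_j^2\mid W_j]\|_\infty^{1/2}$. Fix $0<\delta\le\delta_0$ with $5K\Gamma\sqrt\delta\le1/2$.

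Take $h_k\to h$ from the dense set in Assumption 2(iii). Set $\lambda_\tau=\lambda_0+\tau h_{k(\tau)}$, and write $\tilde\rho_j=\rho_j(Z,\lambda_\tau)$ and $\Delta_j=\mathbb E[(\tilde\rho_j-\rho_j)^2\mid W_j]$. If $k(\tau)\to\infty$ slowly enough, then $\mathbb P_0(\Delta_j>\delta)=o(\tau^2)$ for all $j$.

Lemma 7 gives events $F_j\in\sigma(W_j)$ containing $\{\Delta_j>\delta\}$. Their union $F$ has probability $o(\tau^2)$, and $\mathbb P_0(F\mid W_j)\le\delta$ off $F_j$. After deleting $F$, the error in restriction $j$ is

$$e_j=\mathbb E[1_{F^c}q_\tau\tilde\rho_j\mid W_j]=1_{F_j^c}\big\{m_j(\lambda_\tau)+\tau\mathbb E[s_\tau\tilde\rho_j\mid W_j]-\mathbb E[1_Fq_\tau\tilde\rho_j\mid W_j]\big\}.$$

Off $F_j$ we have $\mathbb E[\tilde\rho_j^2\mid W_j]\le\Gamma^2$. For small $\tau$, the three terms are therefore bounded there by $\sqrt\delta$, $2\Gamma\sqrt\tau$ and $2\Gamma\sqrt\delta$. Hence $K\|e\|_\infty\le1/2$.

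The third term contributes at most $2\Gamma\,\mathbb P_0(F)^{1/2}=o(\tau)$ to $\|e_j\|_2$. Off $F_j$ we also have

$$\big|\mathbb E[s_\tau\tilde\rho_j-s\rho_j\mid W_j]\big|\le\Gamma\,\mathbb E[(s_\tau-s)^2\mid W_j]^{1/2}+\mathbb E[s^2\mid W_j]^{1/2}\min(\Delta_j,\delta)^{1/2}.$$

The right side tends to zero in $L^2$, because $\Delta_j\to0$ in probability. Assumption 1 and $(s,h)\in\mathcal T_{\rm lin}$ now give $\|e\|_2=o(\tau)$.

By Lemma 9 there is $u$, vanishing on $F$, with $\mathbb E[u\tilde\rho_j\mid W_j]=e_j$, $\|u\|_\infty\le1/2$ and $\|u\|_2=o(\tau)$. Put $f_\tau=1_{F^c}q_\tau-u$. For small $\tau$ we have $0\le f_\tau\le2$ and $\mathbb E[f_\tau\tilde\rho_j\mid W_j]=0$ for all $j$. Also $(f_\tau-1)/\tau\to s$ in $L^2$. Normalizing gives a path with bounded likelihood ratios.

*Case (b).* We place a small mass far away, following the idea of Bahadur and Savage (1956). Choose $\lambda_\tau$ in the dense set of Assumption 4, within $\tau^2$ of $\lambda_0+\tau h$. By Assumption 1 and the Cauchy–Schwarz inequality,

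$$\big\|\mathbb E[q_\tau\rho_j(Z,\lambda_\tau)\mid W_j]\big\|_1=o(\tau).\tag{A.1}$$

Define signed measures on $\mathcal U$ by $\nu_l(\cdot)=\mathbb E[q_\tau\varepsilon_l(Z,\lambda_\tau)1\{W\in\cdot\}]$. Let $J_l$ index the restrictions with residual $\varepsilon_l$.

Fix $u^*\in\mathcal U$. Let $\pi_j$ push a measure forward by resetting the coordinates outside $A_j$ to those of $u^*$. The $\pi_j$ are commuting idempotent contractions in total variation. By (A.1), $\|\pi_j\nu_l\|=o(\tau)$ for $j\in J_l$. Put

$$\gamma_l=\nu_l-\prod_{j\in J_l}(\mathrm{Id}-\pi_j)\nu_l.$$

Then $\pi_j\gamma_l=\pi_j\nu_l$ for $j\in J_l$. Expanding the product shows that $\|\gamma_l\|=o(\tau)$.

Let $v_l(u)\in\mathbb R^p$ have $l$th entry $-\tau^{-1}(d\gamma_l/d|\gamma_l|)(u)$ and zeros elsewhere. For each $l$, add to $q_\tau\mathbb P_0$ the image of $\tau|\gamma_l|$ under $u\mapsto T_{\lambda_\tau}(u,v_l(u))$. This replaces $\nu_l$ by $\nu_l-\gamma_l$, so all restrictions hold exactly. The added mass is $o(\tau^2)$, which preserves (2.2). The added second moment of $\varepsilon_l$ is $\|\gamma_l\|/\tau=o(1)$. Normalizing gives a path.

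*The class of LR moments.* Let $\mathcal G$ be the closure in $L^2_0\times\mathbf H$ of

$$\{(S\kappa,(\nabla m)^*\kappa):\kappa\text{ bounded}\},$$

and let $\mathcal R=\{(0,C'r_\psi):C\in\mathbb R^{d_\psi}\}$. Then $\mathcal T=\mathcal T_{\rm lin}=\mathcal G^\perp$, and the pairs in $\mathcal T$ with $\langle h,r_\psi\rangle=0$ form $(\mathcal G+\mathcal R)^\perp$. The sum is closed because $\mathcal R$ is finite dimensional. Thus $g$ is LR iff $(g,0)\in\mathcal G+\mathcal R$, which is (3.1).

In a regular model, $S\kappa^n$ converges iff $\kappa^n$ does. So $\mathcal G=\{(S\kappa,(\nabla m)^*\kappa):\kappa\in L^2(W)\}$. Since $S$ is injective, the remaining claims follow. ■

**Proof of Theorem 2:** Since $\mathcal G=\mathcal T^\perp$, we have $(g,C'r_\psi)\in\mathcal G$ iff $\mathbb E[gs]=-C'\langle h,r_\psi\rangle$ on $\mathcal T$. Any such $g$ satisfies (3.1), so $\mathbb Eg^2\ge V(C)$.

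If $V(C)<\infty$, take bounded $\kappa^n$ with $(\nabla m)^*\kappa^n\to C'r_\psi$ and $\mathbb E(S\kappa^n)^2\to V(C)$. A weak limit point $g$ of $S\kappa^n$ has $\mathbb Eg^2\le V(C)$. It also has $(g,C'r_\psi)\in\mathcal G$, because $\mathcal G$ is weakly closed. Changing the sign of $g$ proves the second claim.

Finally, an LR moment with $(g,C'r_\psi)\in\mathcal G$ is irrelevant iff $(g,0)\in\mathcal G$. This is equivalent to $(0,C'r_\psi)\in\mathcal G$, and hence to $V(C)=0$. ■

**Proof of Proposition 3:** Assumptions 1 and 4 hold. With $\xi=\sum_j\kappa_j$, we have $S\kappa=\varepsilon\xi$ and $(\nabla m)^*\kappa=-(\mathbb E[D\xi],\mathbb E[\xi\mid X])$. The norms $\|\varepsilon\xi\|_2$ and $\|\xi\|_2$ are equivalent, so

$$\mathcal G=\{(\varepsilon\xi,\,-\mathbb E[D\xi],\,-\mathbb E[\xi\mid X]):\xi\in\mathcal A\}.$$

Since $r_\psi=(1,0)$, the LR moments are the $\varepsilon\xi$ with $\xi\in\mathcal A$ and $\mathbb E[\xi\mid X]=0$. Such a moment is irrelevant iff also $\mathbb E[D\xi]=0$. As $L^2(X)\subseteq\mathcal A$, the first two claims follow.

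A relevant moment therefore exists iff $\tilde D=D-\mathbb E[D\mid X]$ is not orthogonal to some $L^2(Z_j,X)$. In that case the projection $\Pi_{\mathcal A}$ satisfies $\mathbb E[\tilde D\,\Pi_{\mathcal A}D]=\|\Pi_{\mathcal A}\tilde D\|_2^2>0$. ■

**Proof of Theorem 4:** (i) Each edge joins consecutive levels, so $4^{\ell(X)-\ell(W_j)}\le4$ on edges. Also $\sup|\eta|\le\|\eta\|$. Hence $\lambda\mapsto\rho_j(\cdot,\lambda)$ is analytic with values in the bounded functions. This gives Assumptions 1, 2(i) and 2(iii).

View $\kappa\in L^2(W)$ as a function on the vertices, and let $f(v)=4^{-\ell(v)}\kappa(v)$. Since $Y$ is an independent sign,

$$\mathbb E(S\kappa)^2=\mathbb Ef(W_1)^2+\mathbb E\big[16^{\ell(X)}\{f(W_1)-f(W_2)\}^2\big].\tag{A.2}$$

We bound the last term below by a discrete Hardy inequality. Put $\mu(o)=1$, $\mu(k,i)=2^{-k}4^i$ and $\|f\|_\mu^2=\sum_v\mu(v)f(v)^2$. The probability of vertex $(k,i)$ is within constant factors of $2^{-k}4^{-i}$. So $\|f\|_\mu$ and $\|\kappa\|_2$ are equivalent.

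Define successors by $o^+=(1,1)$, $(k,i)^+=(k,i+1)$ for $i<k$, and $(k,k)^+=(k+1,k+1)$. Write $f^+(v)=f(v^+)$. The edges $x=\{v,v^+\}$ are distinct and satisfy $4^{\ell(x)}\phi_0(x)\ge\mu(v)$. Thus the last term of (A.2) is at least a positive constant times $\|f-f^+\|_\mu^2$.

The predecessors of any vertex $v$ have total weight at most $(\frac14+\frac12)\mu(v)$. Hence $\|f^+\|_\mu^2\le\frac34\|f\|_\mu^2$, and

$$\|f-f^+\|_\mu\ge(1-\sqrt3/2)\|f\|_\mu.$$

This proves Assumption 2(ii).

Next, $R(x)\le1/\mathbb P_0(X=x)$ on edges. For $1\le p<2$, the integral of $R^p$ under the product of the marginals is therefore at most $\sum_x\mathbb P_0(X=x)^{2-p}$. This is finite, because spoke $k$ and rim edge $k$ together have $k+1$ edges, each of probability $O(2^{-k})$.

(ii) Let $\kappa$ be an OR-IV. Orthogonality to the direction that changes $\eta$ at the single edge $(w_1,w_2)$ gives $f(w_1)=f(w_2)$. The graph is connected, so $f$ is constant. Since $\sum_v\mu(v)=\infty$, we get $f=0$.

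(iii) Let $P\in\mathcal P(\theta,\eta)$. Define the flow $\phi(x)=4^{\ell(x)}e^{\eta(x)}P(X=x)\ge0$ on edges. Let $b_k$ be its value on the edge of spoke $k$ at the hub. These edges have level one, so $\sum_kb_k<\infty$.

Let $n(v)$ be inflow minus outflow at $v$. The restrictions say that $n(v)=0$ at odd levels and

$$n(v)=\mathbb E_P[(\theta-Y)1\{W_1=v\}]$$

at even levels. Hence $\sum_v|n(v)|<\infty$ and $\sum_vn(v)=\theta-\mathbb E_PY$.

At tip $k$, either the spoke enters and all adjacent rim edges leave, or the reverse. Summing $n$ over $(k,1),\dots,(k,k)$ shows that the total flow on those rim edges is at most $b_k+\sum_i|n(k,i)|$. Flows are nonnegative, so the flow on rim edge $k$ tends to zero.

Now sum $n$ over the hub and the first $k$ spokes. The result is the net inflow through rim edge $k$ and through the hub edges of the later spokes. It tends to zero. Thus $\mathbb E_PY=\theta$.

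By Lemma 6, every path has $\mathbb E[Ys]=\langle h,r_\psi\rangle$, so $Y-\theta_0$ is LR. For relevance, keep the law of $X$, let $Y$ be independent of $X$ with mean $\tau$, and set $\lambda_\tau=(\tau,0)$. This is a path with score $Y$. ■

**Proof of Proposition 5:** Append to the data of (5.1) a variable $\zeta$ with sample space $\mathbb R^2$. Under $\mathbb P_0$, let its entries be fair signs independent of everything else. The first model ignores $\zeta$, and the proof of Theorem 4 applies unchanged.

The second model adds $\exp(-1/\|\lambda\|^2)\zeta_j$ to $\rho_j(Z,\lambda)$, with the factor set to zero at $\lambda=0$. It has the same $S$ and the same derivatives at zero. It satisfies Assumption 4 for all $\lambda\ne0$. By case (b) of Theorem 1 and regularity, its LR moments come from OR-IVs. By Theorem 4(ii), they are all zero. ■

## B. Auxiliary Results

The first lemma is standard; compare Lemma 22 of Argañaraz and Escanciano (2026).

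**Lemma 6.** *Let $P_\tau$ satisfy (2.2). If $g_\tau\to g$ in $L^2$ and $\mathbb E_{P_\tau}g_\tau^2=O(1)$, then $(\mathbb E_{P_\tau}g_\tau-\mathbb Eg_\tau)/\tau\to\mathbb E[gs]$.*

**Proof of Lemma 6:** Let $p_\tau,p_0$ be root densities with respect to $P_\tau+\mathbb P_0$. By (2.2) and Cauchy–Schwarz,

$$\tau^{-1}\int g_\tau(p_\tau-p_0)(p_\tau+p_0)=\mathbb E[g_\tau s]+\tfrac12\int g_\tau sp_0(p_\tau-p_0)+o(1).$$

On $\{|s|\le L\}$, the last integral is $O(L\tau)$. On $\{|s|>L\}$, it is bounded by a constant times $\|s1\{|s|>L\}\|_2$. Let $\tau\downarrow0$ and then $L\to\infty$. ■

From now on Assumptions 2 and 3 hold. Write $\mathbb P=\mathbb P_0$ and $q=|\mathcal I|$, and let $\mathbb E^A$ and $\mathbb P^A$ denote conditioning on $U_A$.

For $\epsilon>0$, choose $M(\epsilon)\ge1$ so that the norm in Assumption 3 is at most $\epsilon^2$ for all pairs. Let $N_{AB}(\epsilon)=\{R_{AB}>M(\epsilon)\}$. For events $E\in\sigma(U_A)$ and $F\in\sigma(U_B)$, and functions $f(U_A)\ge0$,

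$$\mathbb P(E\cap F\cap N_{AB}(\epsilon))\le\epsilon\{\mathbb P(E)+\mathbb P(F)\},\tag{B.1}$$

$$\mathbb E^B[f1_{N_{AB}(\epsilon)^c}]\le M(\epsilon)\,\mathbb E^{A\cap B}f.\tag{B.2}$$

For (B.1), condition on $U_{A\cap B}$ and apply Cauchy–Schwarz under the product of the conditional marginals. This bounds the conditional probability by $\epsilon\{\mathbb P^{A\cap B}(E)\,\mathbb P^{A\cap B}(F)\}^{1/2}$. Inequality (B.2) follows from the definition of $R_{AB}$.

The next lemma lets us delete rare values of the conditioning variables while changing the remaining conditional laws only slightly. The iteration is of the kind used in bootstrap percolation.

**Lemma 7.** *For each $\delta\in(0,1)$ there is $K_\delta<\infty$ with the following property. Any events $D_j\in\sigma(W_j)$ are contained, up to null sets, in events $F_j\in\sigma(W_j)$ whose union $F$ satisfies*

$$\mathbb P(F)\le K_\delta\,\mathbb P\Big(\bigcup_jD_j\Big),\qquad\mathbb P(F\mid W_j)\le\delta\ \text{ off }F_j.$$

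**Proof of Lemma 7:** List $\mathcal I$ as $I_1,\dots,I_q$ by nonincreasing cardinality, and write $\mathbb P^a$ for $\mathbb P^{I_a}$. Starting from $\delta_1=\delta$, define recursively

$$k_a=\frac2{\delta_a}\Big(1+\sum_{b<a}k_b\Big),\qquad\epsilon_a=\frac1{2q^2k_a},\qquad\delta_{a+1}=\frac{\delta_a}{2qM(\epsilon_a)}.$$

Both $\delta_a$ and $\epsilon_a$ decrease in $a$. Let $G_0=\bigcup_jD_j$ and

$$G_{t+1}=G_t\cup\bigcup_a\{\mathbb P^a(G_t)>\delta_a\}.$$

Let $t_a$ be the first $t$ with $\mathbb P^a(G_t)>\delta_a$, or $\infty$ if there is none. For $I_a=A_j$, put $F_j=\{t_a<\infty\}$. Then $D_j\subseteq F_j\subseteq G_\infty:=\bigcup_tG_t$, and $\mathbb P(G_\infty\mid W_j)\le\delta$ off $F_j$. It remains to bound $\mathbb P(G_\infty)$.

Let

$$H_a=\{t_a<\infty,\text{ and }t_a<t_b\text{ whenever }I_b\subsetneq I_a\}\in\sigma(U_{I_a}),$$

and let $x_a=\mathbb P(H_a)$. Choosing an inclusion-minimal set among those with the smallest $t_b$ shows that

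$$G_t=G_0\cup\bigcup_b\big(H_b\cap\{t_b<t\}\big).\tag{B.3}$$

Work on $H_a\cap\{t_a=t\}$, where $\mathbb P^a(G_t)>\delta_a$. The terms of (B.3) with $I_b\subseteq I_a$ have conditional probability zero there.

If $b>a$ and $I_b\not\subseteq I_a$, then $I_a\cap I_b=I_{b'}$ is a proper subset of both sets. Hence $b'>b$ and $t_{b'}>t$, so $\mathbb P^{b'}(G_t)\le\delta_{b+1}$. With $N_{ab}=N_{I_aI_b}(\epsilon_b)$, inequality (B.2) gives

$$\mathbb P^a(H_b\cap\{t_b<t\})\le\mathbb P^a(H_b\cap N_{ab})+M(\epsilon_b)\delta_{b+1}\le\mathbb P^a(H_b\cap N_{ab})+\frac{\delta_a}{2q}.$$

Therefore, on all of $H_a$,

$$\frac{\delta_a}2\le\mathbb P^a(G_0)+\sum_{b<a}\mathbb P^a(H_b)+\sum_{b>a}\mathbb P^a(H_b\cap N_{ab}).$$

Integrate over $H_a$ and use (B.1). With $y=\mathbb P(G_0)+q\sum_b\epsilon_bx_b$, we obtain $\delta_ax_a/2\le y+\sum_{b<a}x_b$. By induction, $x_a\le k_ay$. The choice of $\epsilon_b$ then gives $y\le\mathbb P(G_0)+y/2$. Hence $\mathbb P(G_\infty)\le(1+2\sum_ak_a)\,\mathbb P(G_0)$. ■

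We next replace each residual by a bounded function that has little effect on rare values of the other conditioning variables. The construction adapts the degeneracy ordering of a graph (Matula and Beck, 1983).

**Lemma 8.** *For each $\alpha>0$ there are bounded functions $b_j(Z)$ with $\mathbb E[(b_j-\rho_j)^2\mid W_j]\le\alpha$ and the following property. For every $\epsilon>0$ there is $M_\epsilon<\infty$ such that, for all $j$, all $B\in\mathcal I$ and all bounded $f(W_j)$,*

$$\big(\mathbb E^B[b_j^2f^2]\big)^{1/2}\le\epsilon\|f\|_\infty+M_\epsilon\big(\mathbb E^{A_j\cap B}f^2\big)^{1/2}.\tag{B.4}$$

**Proof of Lemma 8:** Fix $A=A_j$, $B\in\mathcal I$ and $\beta>0$, and write $N=N_{AB}(\beta)$. Starting from $E_0=F_0=\mathcal Z$, set

$$E_{k+1}=E_k\cap\{\mathbb P^A(N\cap F_k)>4\beta\},\qquad F_{k+1}=F_k\cap\{\mathbb P^B(N\cap E_k)>4\beta\}.$$

By Markov's inequality and (B.1), $\mathbb P(E_k)+\mathbb P(F_k)$ at least halves at each step. So almost every point eventually leaves both sequences. Let

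$$G=N\cap\bigcup_k\big((E_k\setminus E_{k+1})\cap F_k\big).$$

On $E_k\setminus E_{k+1}$ we have $\mathbb P^A(G)=\mathbb P^A(N\cap F_k)\le4\beta$. A point of $N\setminus G$ that lies in $F_k\setminus F_{k+1}$ must lie in $E_k$. On $F_k\setminus F_{k+1}$ we therefore have $\mathbb P^B(N\setminus G)\le\mathbb P^B(N\cap E_k)\le4\beta$. Both bounds thus hold almost surely.

Let $G_j$ be the union of these events $G$ over $B\in\mathcal I$ and $\beta=\beta_02^{-l}$, $l\ge1$. Then $\mathbb P(G_j\mid W_j)\le4q\beta_0$. Put

$$b_j=\rho_j1\{|\rho_j|\le L\}1_{G_j^c}.$$

By Assumption 2(i), taking $L$ large and then $\beta_0$ small gives $\mathbb E[(b_j-\rho_j)^2\mid W_j]\le\alpha$. For every $\beta$ in the sequence, (B.2) gives

$$\mathbb E^B[b_j^2f^2]\le L^2\big\{4\beta\|f\|_\infty^2+M(\beta)\,\mathbb E^{A\cap B}f^2\big\}.$$

This implies (B.4). ■

The last lemma solves the linearized restrictions with simultaneous control in $L^2$ and $L^\infty$.

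**Lemma 9.** *There are $\delta_0\in(0,1)$ and $K<\infty$ with the following property. Let $F_j\in\sigma(W_j)$, $F=\bigcup_jF_j$ and $\tilde\rho_j\in L^2$ satisfy*

$$\mathbb P(F\mid W_j)\le\delta_0\quad\text{and}\quad\mathbb E[(\tilde\rho_j-\rho_j)^2\mid W_j]\le\delta_0\quad\text{off }F_j.$$

*For every $e\in L^\infty(W)$ with $e_j=0$ on $F_j$, there is $u$, vanishing on $F$, such that $\mathbb E[u\tilde\rho_j\mid W_j]=e_j$ for all $j$ and $\|u\|_p\le K\|e\|_p$ for $p=2,\infty$.*

**Proof of Lemma 9:** Let $\mathbf L^p$ be the subspace of $L^p(W)$ with $\kappa_j=0$ on $F_j$. With $b_j$ from Lemma 8, define

$$\tilde S\kappa=\sum_j\tilde\rho_j\kappa_j,\qquad Q\kappa=1_{F^c}\sum_jb_j\kappa_j,\qquad(\Omega\kappa)_j=\mathbb E[\tilde\rho_j\,Q\kappa\mid W_j].$$

The map $\Omega$ is bounded on $\mathbf L^\infty$. Let $L$ bound the $|b_j|$. As operators on $\mathbf L^2$,

$$\|\tilde S-S\|^2\le J\delta_0,\qquad\|Q-S\|^2\le2J(\alpha+L^2\delta_0).$$

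Since $S$ is bounded and bounded below, we can choose $\alpha$ and then $\delta_0$ so that

$$\mathbb E[\tilde S\kappa\,Q\kappa]\ge\tfrac{c^2}2\|\kappa\|_2^2\quad\text{on }\mathbf L^2.\tag{B.5}$$

All constants below are independent of $F_j$, $\tilde\rho_j$, $\kappa$ and $a$.

Take $\kappa\in\mathbf L^\infty$ and $a\ge0$, and put $e=\Omega\kappa+a\kappa$. For $B\in\mathcal I$, let $\kappa^B$ keep the entries with $A_j\supseteq B$ and set the others to zero. Define

$$n_B=\Big(\mathbb E^B\sum_j(\kappa_j^B)^2\Big)^{1/2}.$$

For $E\in\sigma(U_B)$, the vector $1_E\kappa^B$ belongs to $\mathbf L^2$. So (B.5) holds for $\kappa^B$ conditionally on $U_B$. By the definition of $e$,

$$\tfrac{c^2}2n_B^2\le\mathbb E^B[\tilde S\kappa^B\,Q\kappa^B]=\mathbb E^B\Big[\sum_j\kappa_j^Be_j\Big]-a\,n_B^2-\mathbb E^B[\tilde S\kappa^B\,Q(\kappa-\kappa^B)].$$

Now $\mathbb E^B(\tilde S\kappa^B)^2$ is at most a constant times $n_B^2$. The term $Q(\kappa-\kappa^B)$ involves only indices $j$ with $A_j\cap B\subsetneq B$. Cauchy–Schwarz and (B.4) therefore show that, for every $\epsilon>0$, there is $M'_\epsilon$ with

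$$\|n_B\|_\infty\le\epsilon\|\kappa\|_\infty+M'_\epsilon\Big(\|e\|_\infty+\sum_{A\in\mathcal I,\,A\subsetneq B}\|n_A\|_\infty\Big).$$

We induct on $|B|$, applying the induction hypothesis with $\epsilon/(qM'_\epsilon)$ in place of $\epsilon$. It follows that for every $\epsilon>0$ there is $M''_\epsilon$ with

$$\|n_B\|_\infty\le\epsilon\|\kappa\|_\infty+M''_\epsilon\|e\|_\infty\quad\text{for all }B\in\mathcal I.$$

Since $|\kappa_j|\le n_{A_j}$, taking $\epsilon=1/2$ yields

$$\|\kappa\|_\infty\le K_1\|\Omega\kappa+a\kappa\|_\infty\quad\text{for all }\kappa\in\mathbf L^\infty,\ a\ge0.\tag{B.6}$$

We finish by the method of continuity. For large $a$, the operator $\Omega+a\,\mathrm{Id}$ is invertible on $\mathbf L^\infty$. By (B.6) and a Neumann series, invertibility at $a$ implies invertibility at every $a'\ge0$ with $|a-a'|<1/K_1$. After finitely many steps, $\Omega$ is invertible.

Given $e$, put $\kappa=\Omega^{-1}e$ and $u=Q\kappa$. Then $\|\kappa\|_\infty\le K_1\|e\|_\infty$ by (B.6), and $\|\kappa\|_2\le2c^{-2}\|e\|_2$ by (B.5). Since the $b_j$ are bounded, $u$ has the stated properties. ■

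## References

Ai, C. and X. Chen (2012): "The Semiparametric Efficiency Bound for Models of Sequential Moment Restrictions Containing Unknown Functions," *Journal of Econometrics*, 170, 442–457.

Argañaraz, F. (2025): "Automatic Debiased Machine Learning of Structural Parameters with General Conditional Moments," arXiv:2512.08423.

Argañaraz, F. and J. C. Escanciano (2024): "Machine Learning Debiasing with Conditional Moment Restrictions: An Application to LATE," arXiv:2410.23785.

Argañaraz, F. and J. C. Escanciano (2026): "When Is Neyman-Orthogonal Inference Feasible? Existence and Relevance," arXiv:2303.11418, version of September 2026.

Bahadur, R. R. and L. J. Savage (1956): "The Nonexistence of Certain Statistical Procedures in Nonparametric Problems," *Annals of Mathematical Statistics*, 27, 1115–1122.

Bonhomme, S., K. Jochmans, W. K. Newey, and M. Weidner (2026): "Higher-Order Neyman Orthogonality in Moment-Condition Models," arXiv:2605.10842.

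Breiman, L. and J. H. Friedman (1985): "Estimating Optimal Transformations for Multiple Regression and Correlation," *Journal of the American Statistical Association*, 80, 580–598.

Chamberlain, G. (1992): "Comment: Sequential Moment Restrictions in Panel Data," *Journal of Business & Economic Statistics*, 10, 20–26.

Chen, X. and A. Santos (2018): "Overidentification in Regular Models," *Econometrica*, 86, 1771–1817.

Chernozhukov, V., J. C. Escanciano, H. Ichimura, and W. K. Newey (2016): "Locally Robust Semiparametric Estimation," arXiv:1608.00033, first version.

Escanciano, J. C. and J. R. Terschuur (2026): "The Statistical Cost of Second-Order Orthogonality," arXiv:2611.25702.

Hristache, M. and V. Patilea (2011): "Semiparametric Efficiency Bounds for Seemingly Unrelated Conditional Moment Restrictions," arXiv:1111.6428.

Matula, D. W. and L. L. Beck (1983): "Smallest-Last Ordering and Clustering and Graph Coloring Algorithms," *Journal of the ACM*, 30, 417–427.
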